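\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\reg}{\mathrm{reg}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Perfect quantum communication through two channels of arbitrarily small classical capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

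\begin{document}
\maketitle

\begin{abstract}
The classical capacity of a quantum channel already accounts for
entanglement among arbitrarily many uses of that channel. We show that it
can still fail to be additive by essentially as much as the smaller output
dimension permits, and that the gain can consist of perfectly transmitted
qubits. For a sequence of dimensions $d\to\infty$, we prove that there are
channels $\Phi$ and $\Psi$ on $\operatorname{poly}(\log d)$ qubits, where
$\Phi$ has output dimension $d$, such that each has classical capacity
$O(1/\log d)$, while one use of $\Phi\otimes\Psi$ transmits
$\log d-O(\log\log d)$ qubits without error. The leading term is optimal.
The same pair violates additivity of the regularized minimum output
$p$-R\'enyi entropy by $\log d-O(\log\log d)$, simultaneously for all
$0\le p\le1$, and it gives a violation of the same size for the
entanglement cost. The proof combines two constructions: a family of
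stabilizer subsystems that cannot be correlated with many parties at once,
and a Pauli channel that hides its decryption key in each of these
subsystems.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Two classical channels used side by side have the sum of their capacities.
For quantum channels, the corresponding question has mostly been studied
through the minimum output $p$-R\'enyi entropy
\begin{equation}
    S_p^{\min}(\Phi):=\min_\rho S_p\bigl(\Phi(\rho)\bigr).
\end{equation}
This quantity is now known to be nonadditive at every order. Hayden and
Winter treated $p>1$~\cite{HW08}, and Hastings treated
$p=1$~\cite{Hastings09}. Cubitt, Harrow, Leung, Montanaro, and Winter
treated orders near zero~\cite{CHLMW08}. Leung, Lovitz, Nechita, and Wu
recently settled the whole interval $0<p<1$~\cite{LLNW26}.

These theorems compare two channel uses with one, so they show that
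regularization is necessary. The quantities that describe many uses are
\begin{equation}
    C(\Phi)=\lim_{n\to\infty}\frac1n\chi(\Phi^{\otimes n}),
    \qquad
    S_p^{\reg}(\Phi):=\lim_{n\to\infty}\frac1nS_p^{\min}(\Phi^{\otimes n}),
    \label{eq:regularized}
\end{equation}
where $\chi$ is the Holevo information and $C$ is the classical
capacity~\cite{Holevo98,SW97}. A one-copy counterexample does not say how
these behave for two \emph{different} channels. The advantage of
$\Phi\otimes\Psi$ might already be available to $\Phi^{\otimes n}$ and to
$\Psi^{\otimes n}$ separately.

There is one simple restriction. If $\Phi$ has output dimension $d$, then
for every $\Psi$,
\begin{equation}
    Q(\Phi\otimes\Psi)\le C_{\rm priv}(\Phi\otimes\Psi)
    \le C(\Phi\otimes\Psi)\le\log d+C(\Psi),
    \label{eq:intro-dimension-bound}
\end{equation}
where $Q$ and $C_{\rm priv}$ are the quantum and private capacities; see
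Proposition~\ref{prop:dimension-bound}. Thus $\Phi$ cannot contribute more
than a noiseless channel of the same output dimension. Our main result
shows that all three inequalities can be nearly tight for two channels
that separately carry almost no information.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. For every
sufficiently large integer $m$, there are channels $\Phi$ and $\Psi$ on at
most $m^{c_0}$ qubits, with output dimensions $d$ and $d'$, and an integer
$r$ satisfying
\begin{equation}
    m-c_0\log m\le r\le m\le\log d\le m+c_0\log m,
    \label{eq:main-parameters}
\end{equation}
such that the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $n\ge1$ and $0\le p\le1$,
\[
    S_p^{\min}(\Phi^{\otimes n})\ge n\Bigl(\log d-\frac1m\Bigr),
    \qquad
    S_p^{\min}(\Psi^{\otimes n})\ge n\Bigl(\log d'-\frac1m\Bigr).
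\]
In particular, $C(\Phi)\le1/m$ and $C(\Psi)\le1/m$.
\item There are channels $\mc E$ and $\mc R$ such that
$\mc R\circ(\Phi\otimes\Psi)\circ\mc E$ is the identity channel on $r$
qubits.
\item For all $p\ge0$,
$S_p^{\min}(\Phi\otimes\Psi)\le\log d+\log d'-r$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gaps}
For the channels of Theorem~\ref{thm:main}, the quantum, private, and
classical capacities of $\Phi\otimes\Psi$ all equal
$\log d-O(\log\log d)$. Uniformly in $0\le p\le1$,
\begin{equation}
    S_p^{\reg}(\Phi)+S_p^{\reg}(\Psi)-S_p^{\reg}(\Phi\otimes\Psi)
    \ge\log d-O(\log\log d).
    \label{eq:regularized-gap}
\end{equation}
For any two channels, one of which has output dimension $d$, the
additivity gaps of $C$ and of $S_p^{\reg}$, $0\le p\le1$, are at most
$\log d$.
\end{corollary}

Hence nonadditivity on the interval $0\le p\le1$ survives regularization,
holds for one pair of channels at all these orders, and has the largest
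possible leading term. Section~\ref{sec:consequences} derives two further
consequences. A state of nearly maximal entanglement cost can be almost
free to prepare alongside a second state, and the classical capacity fails
to be convex by an unbounded amount.

We point out the limits of the result. Optimality refers to the smaller
output dimension $d$; the channel $\Psi$ has many more output qubits than
$\Phi$. The individual capacities are small but positive, as they must be,
since a channel of zero classical capacity is constant. We make no claim
about regularized additivity for $p>1$. Finally, several finite objects in
the construction are chosen at random, and $c_0$ is large.

\subsection{Overview of the proof}

The main difficulty is to control \emph{all} tensor powers of each channel
by an argument that does not also control their product. We use a
different argument for each channel: monogamy for $\Phi$, and a
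multiplicative purity bound for $\Psi$.

\subsubsection{Subsystems that cannot be correlated with many parties}
We construct $m^{O(1)}$ subsystems $B_j$ of a register $A_0$. Each has $m$
qubits and is generated by Pauli operators. The generators of all the
subsystems together are independent, while their commutation relations
are pseudorandom. Theorem~\ref{thm:family} shows that, for $k=m^6$ and
every state on $A_0X_1\cdots X_k$,
\begin{equation}
    \frac1k\sum_{c=1}^k\E_j\,
    \frac12\Bigl\|\rho_{B_jX_c}-\frac{I}{2^m}\otimes\rho_{X_c}\Bigr\|_1
    \le\frac2{m^3}.
    \label{eq:intro-monogamy}
\end{equation}
The bound does not depend on the dimensions of the $X_c$. A single party,
in contrast, can purify $A_0$ and be maximally entangled with every $B_j$.

The channel $\Phi$ receives $k$ such registers and outputs one random
subsystem of one random register, together with its label. In many uses
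of $\Phi$, the earlier outputs form one of $k$ disjoint and equally likely
parties. The chain rule and \eqref{eq:intro-monogamy} then give
$C(\Phi)\le1/m$.

\subsubsection{A Pauli channel that hides its own key}
The channel $\Psi$ receives a copy of the input system of $\Phi$ and a
data system of $r$ qubits. It encrypts the data with a random key $z$ of
slightly more than $r$ bits. On each subsystem it also makes a Pauli
error, drawn from a pseudorandom set $F_z$ with slightly more than $2^m$
elements. The sets $F_z$ are disjoint, so any one of these errors
determines the key.

Pseudorandom Pauli noise needs about one bit of entropy per qubit to
randomize an unassisted input. Since the subsystems have independent
generators, we can spend this much on all of them at once.
Theorem~\ref{thm:Psi} turns this into a purity bound for every tensor
power, which gives $C(\Psi)\le1/m$.

\subsubsection{The Bell input}
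The sender feeds a Bell state into $\Phi$ and the corresponding input of
$\Psi$. Whichever subsystem $\Phi$ delivers, the receiver also holds its
noisy partner. A Bell measurement reveals the error on that subsystem,
hence the key, hence the data.

\subsection{Comparison with previous work}

Our starting point is the observation in~\cite{LLNW26} that an added noise
stage can reduce the one-copy entropy deficit more than it reduces the
Bell-state deficit. There the stage is an antisymmetric postprocessing.
Here it is the selection of one register out of $k$, which lets us control
all tensor powers.

The one-copy violations have since been strengthened. Zhen, Zhu, Chen, and
Wang obtained almost one bit at all orders simultaneously~\cite{ZZCW26}.
J.~Wang obtained unbounded Holevo gaps~\cite{Wang26}. Constructive
examples were given in~\cite{SG26,ZCW26,Wu26}, with arbitrarily large gaps
above any fixed positive order in~\cite{ZCW26}. Channels that output a
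randomly chosen subsystem with a flag are used in~\cite{LowDim26}. These
violations concern unregularized quantities.

For regularized quantities, Collins and Youn proved nonadditivity in an
infinite-dimensional commuting-operator model~\cite{CY22}. The order $p=0$
is closely related to superactivation of zero-error
capacities~\cite{CCH11,Duan09}. In particular, Cubitt and Smith found two
channels with no \emph{zero-error} classical capacity that together send a
qubit perfectly~\cite{CS12}. That result does not bound the ordinary
capacities. A failure of additivity of the entanglement cost has also been
announced recently, as reported in~\cite{Indep26}. We know that
announcement only through this report, and we claim no priority for the
qualitative failure of additivity at $p=1$. The contribution of
Theorem~\ref{thm:main} is the optimal size of the violation, attained by
perfect quantum transmission while both classical capacities tend to zero.

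Nonadditivity of the quantum and private capacities is due to Smith and
Yard~\cite{SY08} and to Li, Winter, Zou, and Guo~\cite{LWZG09}; see also
Smith and Smolin~\cite{SS09}. In the last two works one channel has small
classical capacity, but its partner is an erasure channel of large
classical capacity.

Several ingredients are borrowed. Recovering a channel's noise with half
of a Bell pair is the idea behind retro-correctable and rocket
channels~\cite{BDSS06,SS09}. Randomization with one key bit per qubit is
due to Hayden, Leung, Shor, and Winter~\cite{HLSW04}, and its small-bias
form is due to Ambainis and Smith~\cite{AS04}. Multiplicative bounds on
output norms were used in~\cite{SS09,Montanaro13,FN15}. Our commutation
relations are built from the Nisan--Wigderson and Trevisan
construction~\cite{NW94,Trevisan01}. Their analysis adapts the arguments
by which K\"onig and Terhal~\cite{KT08} and De, Portmann, Vidick, and
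Renner~\cite{DPVR12} handled quantum side information. We prove the
versions that we need.

Section~\ref{sec:prelim} fixes notation and proves three elementary
estimates. Section~\ref{sec:family} constructs the subsystems.
Sections~\ref{sec:Phi} and~\ref{sec:Psi} bound the output entropies of
$\Phi^{\otimes n}$ and $\Psi^{\otimes n}$. Section~\ref{sec:main-proof}
analyzes the Bell input and proves Theorem~\ref{thm:main}. The appendix
contains the probabilistic existence arguments.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite dimensional, and logarithms are to base two.
For $p\ne0,1$ we put $S_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$. We put
$S_0(\rho)=\log\rank\rho$, and $S=S_1$ is the von Neumann entropy. The
function $p\mapsto S_p(\rho)$ is nonincreasing. We write $\|\cdot\|$ for
the operator norm, $\|\cdot\|_q$ for the Schatten norms, and
$\tr_A=(\dim A)^{-1}\Tr_A$ for the normalized partial trace. An
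expectation over a finite set is taken with the uniform distribution.

The Hermitian Pauli operators $P_v$ on $N$ qubits are indexed by
$v\in\F^{2N}$. They satisfy
\[
    P_vP_w=(-1)^{\omega(v,w)}P_wP_v,
    \qquad \Tr P_v=0\quad(v\ne0),
\]
where $\omega$ is the standard symplectic form. The product $P_vP_w$ is a
phase times $P_{v+w}$, and $\overline{P_v}=\pm P_v$.

For a subspace $W\subseteq\F^{2N}$, put
\[
    \rad W:=W\cap W^\perp,
    \qquad
    \nu(W):=\bigl(|W|\,|\rad W|\bigr)^{1/2}.
\]
Suppose that $|W|=2^{2a+b}$ and $|\rad W|=2^b$. A Clifford unitary maps
$\operatorname{span}\{P_w:w\in W\}$ onto the algebra generated by all
operators on $a$ qubits and the diagonal operators on $b$ further qubits.
If $b=0$, we call $W$ nondegenerate. It then defines a subsystem $B$ of $a$
qubits, and the restriction $\rho\mapsto\rho_B$ is a channel.

A Pauli channel conjugates its input by a random Pauli operator. It acts
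as $P_v\mapsto\lambda(v)P_v$ for real numbers $\lambda(v)$.

\begin{lemma}[Multiplicative purity bound]\label{lem:purity}
Let $\Psi$ be a Pauli channel in dimension $d'$ with eigenvalues
$\lambda(v)$. Suppose that $\lambda^2\le\sum_i\gamma_i\mathbf 1_{W_i}$
pointwise, where the $W_i$ are subspaces and $\gamma_i\ge0$. Then, for
every $n$ and every input state $\rho$,
\[
    \Tr\bigl[\Psi^{\otimes n}(\rho)^2\bigr]
    \le\Bigl(\frac1{d'}\sum_i\gamma_i\nu(W_i)\Bigr)^n.
\]
\end{lemma}

\begin{proof}
Let $W$ be a subspace with parameters $a,b$ as above. Let $\sigma$ be the
reduced state on the corresponding $a+b$ qubits, dephased on the last $b$
of them. Then
\begin{equation}
    \sum_{w\in W}(\Tr\rho P_w)^2=2^{a+b}\Tr\sigma^2\le\nu(W).
    \label{eq:subspace-purity}
\end{equation}
The Pauli expansion of the output gives
\[
    \Tr\bigl[\Psi^{\otimes n}(\rho)^2\bigr]
    =\frac1{d'^{\,n}}\sum_{v_1,\ldots,v_n}
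      \lambda(v_1)^2\cdots\lambda(v_n)^2
      \bigl(\Tr\rho\,(P_{v_1}\otimes\cdots\otimes P_{v_n})\bigr)^2.
\]
Insert the bound on $\lambda^2$, and apply \eqref{eq:subspace-purity} to
each $W_{i_1}\oplus\cdots\oplus W_{i_n}$. The claim follows because $\nu$
is multiplicative over orthogonal direct sums.
\end{proof}

The next lemma is a form of the pretty-good-measurement argument
of~\cite{KT08}.

\begin{lemma}[Fourier bound]\label{lem:fourier}
Let $U'$ be a subspace of the Pauli labels of a system $A$, and let
$\rho,\sigma$ be states on $AX$. Suppose that $\sigma$ commutes with every
$P_x$, $x\in U'$, and that $\rho\le\eta|U'|\sigma$. Then there is a
probability distribution $f$ on $U'$, with $f(0)\le\eta$, such that
\begin{equation}
    |\Tr\rho T|^2\le\sum_{x\in U'}f(x)(-1)^{\varphi(x)}
    \label{eq:fourier-bound}
\end{equation}
whenever $\varphi:U'\to\F$ is linear, $\|T\|\le1$, and
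$P_xTP_x=(-1)^{\varphi(x)}T$ for all $x\in U'$.
\end{lemma}

\begin{proof}
Put $\tau:=\E_{x\in U'}P_x\rho P_x$. This state commutes with every $P_x$,
$x\in U'$, and its support contains that of $\rho$. Taking inverses on the
support of $\tau$, define
\[
    \widetilde\rho:=\tau^{-1/4}\rho\,\tau^{-1/4},
    \qquad
    f(x):=\frac1{|U'|}\Tr(\widetilde\rho P_x\widetilde\rho P_x).
\]
Then $f\ge0$ and $\sum_xf(x)=\Tr(\widetilde\rho\,\tau^{1/2})=1$. The
operator $K:=\tau^{-1/2}\rho\,\tau^{-1/2}$ is positive, and
$\E_xP_xKP_x\le I$. Hence
\[
    f(0)=\frac{\Tr\rho K}{|U'|}\le\eta\Tr\sigma K
    =\eta\Tr\bigl(\sigma\,\E_xP_xKP_x\bigr)\le\eta.
\]
Now put $\rho_\varphi:=\E_x(-1)^{\varphi(x)}P_x\rho P_x$. The assumption on
$T$ gives $\Tr\rho T=\Tr\rho_\varphi T$. Since $\|\tau^{1/4}\|_4=1$,
H\"older's inequality yields
\[
    |\Tr\rho T|^2\le\|\rho_\varphi\|_1^2
    \le\|\tau^{-1/4}\rho_\varphi\tau^{-1/4}\|_2^2
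    =\sum_xf(x)(-1)^{\varphi(x)}.\qedhere
\]
\end{proof}

We also record the standard bound against which Theorem~\ref{thm:main} is
measured.

\begin{proposition}[Dimension bound]\label{prop:dimension-bound}
If $\Phi$ has output dimension $d$, then, for every channel $\Psi$ and
every $0\le p\le1$,
\[
    C(\Phi\otimes\Psi)\le\log d+C(\Psi),
    \qquad
    S_p^{\reg}(\Phi\otimes\Psi)\ge S_p^{\reg}(\Psi).
\]
\end{proposition}

\begin{proof}
Apply the two Stinespring isometries to a pure input. This gives a vector
$\xi$ on $BEB'E'$, where $B,B'$ are the outputs. Measure $B$ and $E$ in
orthonormal bases. An outcome $x$, of probability $q_x$, leaves $B'$ in an
output state $\sigma_x$ of $\Psi$, and $\sum_xq_x\sigma_x=\xi_{B'}$. The
measurements are local for the cut $BB'|EE'$. Monotonicity of pure-state
entanglement~\cite{Vidal00} therefore gives
\[
    S_p(\xi_{BB'})\ge\sum_xq_xS_p(\sigma_x),\qquad0\le p\le1.
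\]
Hence $S_p^{\min}(\Phi\otimes\Psi)\ge S_p^{\min}(\Psi)$. For an ensemble of
pure inputs, use this inequality with $p=1$ on each member, and use
$S(BB')\le\log d+S(B')$ on the average output. This gives
$\chi(\Phi\otimes\Psi)\le\log d+\chi(\Psi)$. Apply both conclusions to
tensor powers.
\end{proof}

\section{A monogamous family of subsystems}\label{sec:family}

From now on, $m$ is a sufficiently large integer. Put
\begin{equation}
    \varepsilon:=m^{-6},\quad k:=m^6,\quad
    t:=2\lceil45\log m\rceil,\quad
    L:=5m2^{t/2},\quad g:=6L\varepsilon^{-2}.
    \label{eq:parameters}
\end{equation}
Define
\[
    U:=(\F^{2m})^g,\qquad
    \mc Y:=\{0,1\}^{16t},\qquad
    J:=[g]\times\mc Y.
\]
Note that $|J|=m^{O(1)}$. The goal of this section is the following
theorem.

\begin{theorem}\label{thm:family}
On a system $A_0$ of $2m|J|$ qubits, there are nondegenerate subspaces
$W_j$, $j\in J$, of Pauli labels, each of dimension $2m$, whose sum is
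direct and which have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\mc T\subseteq J$, the subspace
$W_{\mc T}:=\bigoplus_{j\in\mc T}W_j$ satisfies
$|\rad W_{\mc T}|\le(8|J|)^{|\mc T|}$.
\item Let $B_j$ be the subsystem defined by $W_j$. For all systems
$X_1,\ldots,X_k$ and every state $\rho$ on $A_0X_1\cdots X_k$,
\[
    \E_{c\in[k]}\E_{j\in J}\,
    \frac12\Bigl\|\rho_{B_jX_c}-\frac I{2^m}\otimes\rho_{X_c}\Bigr\|_1
    \le\frac2{m^3}.
\]
\end{enumerate}
\end{theorem}

Property~(b) will control $\Phi$. The directness of the sum and
property~(a) will control $\Psi$.

\subsection{The commutation relations}

We use a combinatorial design and a small-bias family. Their existence is
proved in the appendix.

\begin{lemma}\label{lem:design}
There are sets $I_1,\ldots,I_{2m}\subseteq[16t]$ of size $t$ with
$|I_i\cap I_{i'}|\le t/2$ for $i\ne i'$. There are also linear functionals
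$\varphi_u:U\to\F$, indexed by $u\in\{0,1\}^t$, such that
\begin{equation}
    \bigl|\E_u(-1)^{\varphi_u(x)}\bigr|\le m^{-15}
    \qquad\text{for all }x\ne0.
    \label{eq:small-bias}
\end{equation}
\end{lemma}

For $y\in\mc Y$, define a linear map $\Lambda_y:U\to\F^{2m}$ by
\[
    (\Lambda_yx)_i:=\varphi_{y|_{I_i}}(x),\qquad i=1,\ldots,2m.
\]
Let $\iota_\kappa:\F^{2m}\to U$ be the inclusion of the $\kappa$th block.
Take a copy $W_j$ of $\F^{2m}$ for each $j\in J$, and put
$V_0:=\bigoplus_jW_j$. We define a bilinear form $\omega$ on $V_0$ block by
block. For distinct indices $(\kappa,y)$ and $(\kappa',y')$, set
\begin{equation}
    \omega(w,w'):=w\cdot\Lambda_y\iota_{\kappa'}w'
                 +w'\cdot\Lambda_{y'}\iota_\kappa w,
    \qquad w\in W_{\kappa,y},\quad w'\in W_{\kappa',y'}.
    \label{eq:form}
\end{equation}
On $W_j\times W_j$ we place a nondegenerate alternating form $\omega_j$.
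Since \eqref{eq:form} is symmetric, $\omega$ is alternating. The diagonal
blocks are supplied by the next lemma, also proved in the appendix.

\begin{lemma}\label{lem:radical}
The forms $\omega_j$ can be chosen so that
$|\rad W_{\mc T}|\le(8|J|)^{|\mc T|}$ for all $\mc T\subseteq J$.
\end{lemma}

Write the matrix of $\omega$ as $b+b^T$, with $b$ strictly upper
triangular. The map $v\mapsto(v,bv)$ embeds $V_0$ into the Pauli labels of
$\dim V_0=2m|J|$ qubits, and it carries $\omega$ to the standard symplectic
form. This defines $A_0$ and the subspaces $W_j$, and property~(a) holds.

For each $y'\in\mc Y$, we identify $\bigoplus_\kappa W_{\kappa,y'}$ with
$U$. The only consequence of \eqref{eq:form} that we need is the following.
If $x=(x_1,\ldots,x_g)$ lies in this subspace, then
\begin{equation}
    \omega(w,x)=w\cdot\Lambda_yx
    \qquad\text{whenever }w\in W_{\kappa,y},\quad y\ne y',\quad
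    x_1+\cdots+x_g=0.
    \label{eq:form-restricted}
\end{equation}

\subsection{Tests held by different parties are almost orthogonal}

A \emph{centered test} for a system $X$ is a family $(M_j)_{j\in J}$, where
$M_j$ is a Hermitian operator on $B_jX$ with $\|M_j\|\le1$ and
$\tr_{B_j}M_j=0$. Thus the Pauli expansion of $M_j$ involves only labels in
$W_j\setminus\{0\}$.

\begin{proposition}\label{prop:orthogonal}
Let $(M_j)$ and $(M'_j)$ be centered tests for two disjoint systems $X$ and
$X'$. Put $M:=\E_jM_j$ and $M':=\E_jM'_j$. Then, on $A_0XX'$,
\[
    \|MM'\|\le3\varepsilon.
\]
\end{proposition}

\begin{proof}
Fix $y'\in\mc Y$, and put $G:=\E_\kappa M'_{\kappa,y'}$. Since $M'$ is an
average of such operators, it suffices to show that
$\|MG\|\le3\varepsilon$. Let $\Pi$ be the spectral projection of $G$ for
the eigenvalues of modulus greater than $\varepsilon$. Both $M$ and $G$ are
contractions, so
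\begin{equation}
    \|MG\|\le\varepsilon+\|M\Pi\|.
    \label{eq:split}
\end{equation}
We bound $\|M\Pi\|$ in four steps. Throughout, $U$ is identified with
$\bigoplus_\kappa W_{\kappa,y'}$.

\medskip\noindent
\textbf{Step 1: the projection $\Pi$ has a small partial trace.}
Expand $G^{2L}$ as an average of products
$M'_{\kappa_1,y'}\cdots M'_{\kappa_{2L},y'}$. Suppose that some index
$\kappa$ occurs exactly once in a product. Since the sum of the $W_j$ is
direct, every Pauli label in that product has a nonzero component in
$W_{\kappa,y'}$. Its partial trace over $A_0$ therefore vanishes. The
remaining sequences take at most $L$ distinct values, and each product is
a contraction. Hence
\[
    \|\tr_{A_0}G^{2L}\|\le\binom gL\Bigl(\frac Lg\Bigr)^{2L}
    \le\Bigl(\frac{\mathrm eL}g\Bigr)^L.
\]
Since $\Pi\le\varepsilon^{-2L}G^{2L}$ and $g=6L\varepsilon^{-2}$, we obtain
\begin{equation}
    \tr_{A_0}\Pi\le2^{-L}I_{X'}.
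    \label{eq:small-trace}
\end{equation}

\medskip\noindent
\textbf{Step 2: an operator inequality for the other party.}
The projection $\Pi$ belongs to the $*$-algebra spanned by the $P_x$,
$x\in U$, with coefficients acting on $X'$. Write
$\Pi=\sum_{x\in U}P_x\otimes\Pi_x$. By \eqref{eq:small-trace},
\[
    \sum_x\Pi_x\Pi_x^*=\tr_{A_0}(\Pi\Pi^*)\le2^{-L}I_{X'}.
\]
Fix a unit vector $\psi$ on $A_0XX'$ with $\Pi\psi=\psi$, and let $\rho$ be
its reduced state on $A_0X$. An operator $T\ge0$ on $A_0X$ commutes with
every $\Pi_x$. The Cauchy--Schwarz inequality gives
\[
    \Tr\rho T=\Bigl\|\sum_x\Pi_xT^{1/2}P_x\psi\Bigr\|^2
    \le2^{-L}\sum_x\|T^{1/2}P_x\psi\|^2.
\]
As $T$ is arbitrary,
\begin{equation}
    \rho\le2^{-L}|U|\,\sigma,
    \qquad \sigma:=\E_{x\in U}P_x\rho P_x.
    \label{eq:domination}
\end{equation}

\medskip\noindent
\textbf{Step 3: isolating one coordinate.}
Replace $M_{\kappa,y'}$ by zero for every $\kappa$. This changes $M$ by at
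most $2^{-16t}$ in norm. Next write $M_j=\sum_{i=1}^{2m}M_j^{(i)}$, where
$M_j^{(i)}$ retains the labels $w\in W_j$ whose last nonzero coordinate is
$w_i$. The indicator of this set of labels is
\[
    \E_e(-1)^{e_i+e\cdot w},
\]
where $e$ ranges over the vectors supported on $\{i,\ldots,2m\}$. Since
$W_j$ is nondegenerate, each map $P_w\mapsto(-1)^{e\cdot w}P_w$ is
conjugation by a Pauli operator. Consequently, $\|M_j^{(i)}\|\le1$.

Fix $i$, $\kappa$, and the coordinates of $y$ outside $I_i$. Then $y$ is
determined by $u:=y|_{I_i}$, and we put $T_u:=M^{(i)}_{\kappa,y}$. For each
$i'\ne i$, the string $y|_{I_{i'}}$ takes at most $2^{t/2}$ values as $u$
varies. Let $U'\subseteq U$ consist of the vectors $x$ such that
\[
    x_1+\cdots+x_g=0,
    \qquad
    \varphi_{y|_{I_{i'}}}(x)=0\quad\text{for all }i'\ne i\text{ and all }u.
\]
Its codimension is at most $2m+2m2^{t/2}\le4m2^{t/2}$. For $x\in U'$, the
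vector $\Lambda_yx$ has $i$th coordinate $\varphi_u(x)$ and all other
coordinates zero. Every label occurring in $T_u$ has $w_i=1$. Thus
\eqref{eq:form-restricted} gives
\begin{equation}
    P_xT_uP_x=(-1)^{\varphi_u(x)}T_u,\qquad x\in U'.
    \label{eq:eigenoperator}
\end{equation}
This also holds when $y=y'$, because then $T_u=0$.

\medskip\noindent
\textbf{Step 4: averaging over the small-bias family.}
By \eqref{eq:domination} and the codimension bound,
$\rho\le\eta|U'|\sigma$ with
\[
    \eta=2^{-L+4m2^{t/2}}\le2^{-m}\le m^{-30}.
\]
Let $f$ be the distribution given by Lemma~\ref{lem:fourier}. By
\eqref{eq:eigenoperator}, that lemma applies to $T_{u'}^*T_u$ with the
functional $\varphi_u+\varphi_{u'}$. Using \eqref{eq:small-bias}, we find
\[
    \|\E_uT_u\psi\|^4
    \le\E_{u,u'}|\Tr\rho\,T_{u'}^*T_u|^2
    \le\sum_{x\in U'}f(x)\bigl(\E_u(-1)^{\varphi_u(x)}\bigr)^2
    \le2m^{-30}.
\]
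Average over $\kappa$ and the coordinates outside $I_i$, sum over $i$, and
restore the terms removed in Step~3. This gives
\[
    \|M\psi\|\le2m(2m^{-30})^{1/4}+2^{-16t}\le2\varepsilon.
\]
Hence $\|M\Pi\|\le2\varepsilon$, and \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Only~(b) remains. For each $j$ and $c$, choose a Hermitian contraction
$T_{j,c}$ on $B_jX_c$ that attains the trace norm in~(b). Put
\[
    M_{j,c}:=\tfrac12\bigl(T_{j,c}-I\otimes\tr_{B_j}T_{j,c}\bigr),
    \qquad H_c:=\E_jM_{j,c}.
\]
Then $(M_{j,c})_j$ is a centered test for $X_c$, and the left-hand side
of~(b) equals $\Tr(\rho\,\E_cH_c)$. By Proposition~\ref{prop:orthogonal},
\[
    \|\E_cH_c\|^2\le\E_{c,c'}\|H_cH_{c'}\|
    \le\frac1k+3\varepsilon=\frac4{m^6}.\qedhere
\]
\end{proof}

\section{Output entropy of the selection channel}\label{sec:Phi}

Let $A$ consist of $k$ copies of $A_0$, indexed by $\mb Z_k$. Put
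\[
    \mc J:=\mb Z_k\times J,\qquad \ell:=|\mc J|=m^{O(1)},
    \qquad N:=2m\ell.
\]
Thus $A$ has $N$ qubits. For $\alpha=(c,j)\in\mc J$, let $W_\alpha$ and
$B_\alpha$ be the copies of $W_j$ and $B_j$ in register $c$. We identify
each $B_\alpha$ with $\mb C^{2^m}$.

\begin{definition}[Selection channel]
The channel $\Phi$ has input $A$, output dimension $d:=\ell2^m$, and action
\[
    \Phi(\rho):=\frac1\ell\sum_{\alpha\in\mc J}
    |\alpha\rangle\langle\alpha|\otimes\rho_{B_\alpha}.
\]
\end{definition}

\begin{theorem}\label{thm:Phi}
For every $n\ge1$, we have
$S_1^{\min}(\Phi^{\otimes n})\ge n(\log d-1/m)$.
\end{theorem}

\begin{proof}
We first convert Theorem~\ref{thm:family}(b) into an entropy bound. Suppose
that two states on $BX$ satisfy $\frac12\|\rho-\sigma\|_1\le\theta$, and
that $\dim B=2^m$. By \cite[Lemma~2]{Winter16}, their conditional entropies
$S(B|X)$ differ by at most
\[
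    \beta(\theta):=2m\theta+(1+\theta)\log(1+\theta)-\theta\log\theta.
\]
The function $\beta$ is increasing and concave. Hence every state on
$A_0X_1\cdots X_k$ satisfies
\begin{equation}
    \E_c\E_jS(B_j|X_c)\ge m-\beta(2m^{-3})\ge m-\frac1m.
    \label{eq:conditional-entropy}
\end{equation}

Let $\rho$ be any input of $\Phi^{\otimes n}$. We indicate the channel use
by a superscript. The labels $\alpha_h=(c_h,j_h)$ are independent and
uniform, so the chain rule gives
\begin{equation}
    S\bigl(\Phi^{\otimes n}(\rho)\bigr)
    =n\log\ell+\sum_{i=1}^n\E\,
    S\bigl(B^{(i)}_{\alpha_i}\,\big|\,
       B^{(1)}_{\alpha_1}\cdots B^{(i-1)}_{\alpha_{i-1}}\bigr).
    \label{eq:chain-rule}
\end{equation}
Fix $i$, the labels $\alpha_1,\ldots,\alpha_{i-1}$, and $c_i$. For
$c\in\mb Z_k$, define
\[
    X_c:=B^{(1)}_{(c_1+c,\,j_1)}\cdots B^{(i-1)}_{(c_{i-1}+c,\,j_{i-1})}.
\]
These $k$ systems lie in disjoint sets of registers; they are trivial when
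$i=1$. We may therefore apply \eqref{eq:conditional-entropy}, taking for
$A_0$ the register $c_i$ of use $i$. A common shift of
$c_1,\ldots,c_{i-1}$ preserves their joint distribution. After averaging
over the fixed labels, each term of the sum in \eqref{eq:chain-rule} is
thus at least $m-1/m$.
\end{proof}

\section{Output entropy of the key-hiding Pauli channel}\label{sec:Psi}

Define the key length $s$ and the data length $r$ by
\begin{equation}
    s:=m-\lceil\log(200m^2\ell^2)\rceil,
    \qquad
    r:=s-\lceil\log(32m^2)\rceil,
    \label{eq:r-s}
\end{equation}
and put $\mu^2:=8m2^{s-2m}$. For large $m$, we have $r\ge1$ and
$\ell\le2^m$.

Let $A'$ be a copy of $A$, and let $D$ consist of $r$ qubits. Put
$V:=\bigoplus_{\alpha\in\mc J}W_\alpha\subseteq\F^{2N}$. For $v\in V$, we
write $v_\alpha\in\F^{2m}$ for its components and $|v|$ for the number of
nonzero components. The following lemma is proved in the appendix.

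\begin{lemma}\label{lem:key}
There are a partition of $\F^{2m}$ into sets $F_z$ of equal size, indexed
by $z\in\{0,1\}^s$, and Pauli labels $a_z\in\F^{2r}$, with the following
properties. Put $\widehat F_z(w):=\E_{e\in F_z}(-1)^{e\cdot w}$. Then
\begin{equation}
    |\widehat F_z(w)|\le\mu\qquad\text{for all }z\text{ and all }w\ne0.
    \label{eq:F-bias}
\end{equation}
Moreover, for all $v\in V$ and all nonzero $h\in\F^{2r}$,
\begin{equation}
    \Bigl(\E_z(-1)^{\omega(a_z,h)}\prod_{\alpha}\widehat F_z(v_\alpha)\Bigr)^2
    \le8m(|v|+1)2^{-s}\mu^{2|v|}.
    \label{eq:joint-bias}
\end{equation}
\end{lemma}

\begin{definition}[Key-hiding channel]\label{def:Psi}
The channel $\Psi$ acts on $A'D$, which has dimension $d':=2^{N+r}$, as
follows.
\begin{enumerate}
\item Choose a uniformly random key $z\in\{0,1\}^s$.
\item Independently for each $\alpha\in\mc J$, choose $e_\alpha\in F_z$
uniformly.
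\item Choose $x\in\F^{2N}$ uniformly subject to
\begin{equation}
    \omega(x,w)=e_\alpha\cdot w
    \qquad\text{for all }\alpha\in\mc J,\ w\in W_\alpha.
    \label{eq:error-constraint}
\end{equation}
\item Conjugate the input by $P_x\otimes P_{a_z}$.
\end{enumerate}
None of the random choices is included in the output.
\end{definition}

The sum of the $W_\alpha$ is direct, and $\omega$ is nondegenerate on
$\F^{2N}$. Hence \eqref{eq:error-constraint} is always solvable, and its
solutions form a coset of $V^\perp$.

\begin{theorem}\label{thm:Psi}
For every $n\ge1$, we have
$S_2^{\min}(\Psi^{\otimes n})\ge n(\log d'-1/m)$.
\end{theorem}

\begin{proof}
Let $\lambda(v,h)$ be the eigenvalue of $\Psi$ on $P_v\otimes P_h$.
Averaging over a coset of $V^\perp$ shows that $\lambda(v,h)=0$ for
$v\notin V$. For $v\in V$,
\[
    \lambda(v,h)=\E_z(-1)^{\omega(a_z,h)}\prod_\alpha\widehat F_z(v_\alpha).
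\]
Use \eqref{eq:F-bias} when $h=0$ and \eqref{eq:joint-bias} when $h\ne0$.
With $W_{\mc T}=\bigoplus_{\alpha\in\mc T}W_\alpha$, this gives
\begin{equation}
    \lambda^2\le\sum_{\mc T\subseteq\mc J}\mu^{2|\mc T|}
    \Bigl(\mathbf 1_{W_{\mc T}\oplus\{0\}}
      +8m(|\mc T|+1)2^{-s}\,\mathbf 1_{W_{\mc T}\oplus\F^{2r}}\Bigr).
    \label{eq:lambda-cover}
\end{equation}
Labels from different registers are orthogonal for $\omega$. Applying
Theorem~\ref{thm:family}(a) in each register, we obtain
\[
    \nu(W_{\mc T})\le\bigl(2^m\sqrt{8|J|}\bigr)^{|\mc T|}
    \le(3\ell2^m)^{|\mc T|},
    \qquad
    \nu(W_{\mc T}\oplus\F^{2r})=2^r\nu(W_{\mc T}).
\]
By \eqref{eq:r-s},
\[
    \xi:=3\ell2^m\mu^2=24m\ell2^{s-m}\le\frac1{8m\ell},
    \qquad
    \zeta:=8m2^{r-s}\le\frac1{4m}.
\]
The sum $\sum_i\gamma_i\nu(W_i)$ associated with \eqref{eq:lambda-cover} is
therefore at most
\[
    \sum_{b=0}^\ell\binom\ell b\xi^b\bigl(1+(b+1)\zeta\bigr)
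    \le(1+\zeta)(1+2\xi)^\ell
    \le\mathrm e^{1/(2m)}\le2^{1/m},
\]
where we used $b+1\le2^b$. Lemma~\ref{lem:purity} now gives
$\Tr[\Psi^{\otimes n}(\rho)^2]\le(2^{1/m}/d')^n$ for every input $\rho$.
\end{proof}

\section{Proof of the main result}\label{sec:main-proof}

\subsection{Perfect transmission and the entropy gap}

Let $|\psi^+\rangle=2^{-N/2}\sum_i|i\rangle_A|i\rangle_{A'}$ be the Bell
state, and write $\psi^+=|\psi^+\rangle\langle\psi^+|$.

\begin{proposition}[The Bell output]\label{prop:bell}
There is a channel $\mc R$ such that, for every operator $\rho$ on $D$,
\[
    \mc R\bigl((\Phi\otimes\Psi)(\psi^+_{AA'}\otimes\rho_D)\bigr)=\rho.
\]
If $\rho$ is a pure state, then $(\Phi\otimes\Psi)(\psi^+\otimes\rho)$ has
rank at most $dd'2^{-r}$.
\end{proposition}

\begin{proof}
Condition on the label $\alpha$ chosen by $\Phi$ and on all choices made by
$\Psi$. Before the restriction to $B_\alpha$, the system $AA'$ is in the
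state $(I\otimes P_x)|\psi^+\rangle$. The operators
\[
    Z_w:=\overline{P_w}\otimes P_w,\qquad w\in W_\alpha,
\]
act on $B_\alpha A'$ and fix $|\psi^+\rangle$. They satisfy
$Z_wZ_{w'}=Z_{w+w'}$, so they commute. By \eqref{eq:error-constraint},
\[
    Z_w(I\otimes P_x)|\psi^+\rangle
    =(-1)^{e_\alpha\cdot w}(I\otimes P_x)|\psi^+\rangle.
\]
The receiver holds $\alpha$, $B_\alpha$, $A'$, and $D$. Measuring the $Z_w$
yields $e_\alpha$ with certainty. The key is the unique $z$ with
$e_\alpha\in F_z$. The receiver conjugates $D$ by $P_{a_z}$ and discards
the other systems. This defines $\mc R$, and it returns $\rho$ for every
outcome of the random choices.

For $w\ne0$, the operator $Z_w$ is traceless. Hence each of the $4^m$ joint
eigenspaces in $B_\alpha A'$ has dimension $2^{m+N}/4^m=2^{N-m}$. If $\rho$
is pure, then $e_\alpha$ determines both this eigenspace and the pure
state of $D$. The output therefore has rank at most
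\[
    \ell\cdot4^m\cdot2^{N-m}=d\,2^N=dd'2^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\ell=m^{O(1)}$, both channels act on at most $N+r=m^{O(1)}$ qubits.
Moreover, $\log d=m+O(\log m)$, and \eqref{eq:r-s} gives $r=m-O(\log m)$.
This proves \eqref{eq:main-parameters}.

The entropy bounds in~(i) follow from Theorems~\ref{thm:Phi}
and~\ref{thm:Psi}, because $S_p\ge S_1\ge S_2$ for $p\le1$. The capacity
bounds follow from
$\chi(\Phi^{\otimes n})\le n\log d-S_1^{\min}(\Phi^{\otimes n})$ and the
same inequality for $\Psi$.

Part~(ii) is Proposition~\ref{prop:bell}, with
$\mc E(\rho)=\psi^+\otimes\rho$. Part~(iii) follows from the rank bound in
that proposition, since $S_p\le S_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaps}]
Parts~(i) and~(ii), together with \eqref{eq:intro-dimension-bound}, place
all three capacities of $\Phi\otimes\Psi$ in $[r,\log d+1/m]$. Since
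$S_p^{\reg}\le S_p^{\min}$, parts~(i) and~(iii) show that the left-hand
side of \eqref{eq:regularized-gap} is at least $r-2/m$. By
\eqref{eq:main-parameters}, $r=\log d-O(\log\log d)$. The general upper
bounds follow from Proposition~\ref{prop:dimension-bound} and
$S_p^{\reg}(\Phi)\le\log d$.
\end{proof}

\subsection{Entanglement cost and nonconvexity}\label{sec:consequences}

The entanglement cost is the regularized entanglement of formation,
$E_C(\rho)=\lim_nE_F(\rho^{\otimes n})/n$~\cite{HHT01}. We pass from
channels to states through their Stinespring subspaces, as
in~\cite{MSW04}.

\begin{corollary}\label{cor:cost}
Let $m$ and $d$ be as in Theorem~\ref{thm:main}. There are bipartite states
$\rho$ and $\sigma$, where one side of $\rho$ has dimension $d$, such that
\[
    E_C(\rho)\ge\log d-\frac1m,
    \qquad
    E_C(\rho\otimes\sigma)\le E_C(\sigma)+O(\log\log d).
\]
\end{corollary}

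\begin{proof}
Let $\rho$ and $\sigma$ be the images of the maximally mixed inputs under
Stinespring isometries of $\Phi$ and $\Psi$, each split between output and
environment. Every pure state in the support of $\rho^{\otimes n}$ has
entanglement at least $S_1^{\min}(\Phi^{\otimes n})$, and likewise for
$\sigma$. Hence
\[
    E_C(\rho)\ge\log d-\frac1m,\qquad E_C(\sigma)\ge\log d'-\frac1m.
\]
The vectors $(I\otimes P_v)|\psi^+\rangle\otimes|i\rangle_D$ form an
orthonormal basis of the joint input space. Since $\Psi$ commutes with
Pauli conjugations, Proposition~\ref{prop:bell} shows that each has output
entropy at most $\log(dd')-r$. Their images decompose $\rho\otimes\sigma$.
Therefore
\[
    E_C(\rho\otimes\sigma)\le E_F(\rho\otimes\sigma)\le\log(dd')-r
    \le E_C(\sigma)+\log d-r+\frac1m.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:nonconvex}
Let $m$ and $r$ be as in Theorem~\ref{thm:main}. There are channels
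$\Phi_0,\Phi_1$ with common input and output spaces such that
\[
    C(\Phi_0)\le\frac1m,\qquad C(\Phi_1)\le\frac1m,
    \qquad
    C\Bigl(\frac{\Phi_0+\Phi_1}2\Bigr)\ge\frac r4.
\]
\end{corollary}

\begin{proof}
Identify $A'$ with $A$. Take $\Phi_0=\Phi\circ\Tr_D$ and $\Phi_1=\Psi$, and
embed their outputs in orthogonal subspaces. Use the mixture twice, with a
Bell state on the two copies of $A$ and the same $r$-bit message in both
copies of $D$. The receiver sees which channel acted in each use. With
probability $1/2$ the two differ, and Proposition~\ref{prop:bell} recovers
the message. Two uses thus simulate a classical erasure channel of
capacity $r/2$.
\end{proof}

\appendices

\section{Probabilistic existence arguments}\label{app:existence}

We use Hoeffding's inequality~\cite{Hoeffding63} in the following form. Let
$Y_1,\ldots,Y_q$ be independent random variables of mean zero with values
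in $[-1,1]$. Then, for $\tau>0$,
\begin{equation}
    \Pr\Bigl[\Bigl|\frac1q\sum_{i=1}^qY_i\Bigr|>\tau\Bigr]
    \le2\mathrm e^{-q\tau^2/2}.
    \label{eq:hoeffding}
\end{equation}
The same bound holds for a sample of size $q$ drawn without replacement
from a population in $[-1,1]$ of mean zero~\cite[Section~6]{Hoeffding63}.

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Identify $[16t]$ with $[t]\times[16]$. We take each $I_i$ to be the graph
of a function $[t]\to[16]$. A uniformly random function agrees with a
given one in more than $t/2$ places with probability at most
$\binom t{t/2}16^{-t/2}\le2^{-t}$. Since $2m<2^t$, the $2m$ functions can be
chosen one after another.

Choose the $2^t$ functionals $\varphi_u$ independently and uniformly. For
fixed $x\ne0$, the signs $(-1)^{\varphi_u(x)}$ are independent and uniform.
By \eqref{eq:hoeffding}, condition \eqref{eq:small-bias} fails with
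probability at most
\[
    2^{\dim U+1}\exp\bigl(-2^tm^{-30}/2\bigr).
\]
Here $\dim U=2mg=60m^{14}2^{t/2}$, while $2^{t/2}\ge m^{45}$ gives
$2^tm^{-30}\ge m^{15}2^{t/2}$. The probability is less than one for large
$m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radical}]
Choose the $\omega_j$ independently and uniformly among the nondegenerate
alternating forms on $\F^{2m}$. Fix $w\ne0$. The stabilizer of $w$ in
$\mathrm{GL}_{2m}(\F)$ acts transitively on the $2^{2m-1}-1$ nonzero
functionals that vanish at $w$. Hence $\omega_j(w,\cdot)$ is uniformly
distributed on these functionals.

Let $v\in W_{\mc T}$. If $v\in\rad W_{\mc T}$, then, for each $j$ with
$v_j\ne0$,
\[
    \omega_j(v_j,\cdot)=\sum_{j'\ne j}\omega(v_{j'},\cdot)
    \qquad\text{on }W_j.
\]
The right-hand side is fixed by \eqref{eq:form}. These events are
independent for different $j$, and each has probability at most
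$(2^{2m-1}-1)^{-1}$. Summing over $v$ gives
\[
    \E|\rad W_{\mc T}|
    \le\Bigl(1+\frac{2^{2m}-1}{2^{2m-1}-1}\Bigr)^{|\mc T|}\le4^{|\mc T|}.
\]
By Markov's inequality, the required bound fails for some nonempty $\mc T$
with probability at most
\[
    \sum_{\mc T\ne\varnothing}\Bigl(\frac1{2|J|}\Bigr)^{|\mc T|}
    \le\mathrm e^{1/2}-1<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Choose a uniformly random partition of $\F^{2m}$ into $2^s$ sets of size
$2^{2m-s}$. For $w\ne0$, the function $e\mapsto(-1)^{e\cdot w}$ has mean
zero. By the version of \eqref{eq:hoeffding} without replacement,
\[
    \Pr\bigl[|\widehat F_z(w)|>\mu\bigr]\le2\mathrm e^{-4m}.
\]
There are at most $8^m$ pairs $(z,w)$, so some partition satisfies
\eqref{eq:F-bias}. Fix such a partition.

Next choose the labels $a_z$ independently and uniformly. Fix $h\ne0$ and
$v\in V$, and put $b=|v|$. The signs $(-1)^{\omega(a_z,h)}$ are independent
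and uniform, and $|\prod_\alpha\widehat F_z(v_\alpha)|\le\mu^b$. By
\eqref{eq:hoeffding}, inequality \eqref{eq:joint-bias} fails with
probability at most $2\mathrm e^{-4m(b+1)}$. Since $\ell\le2^m$ and
$r\le m$, the number of pairs $(v,h)$ with $|v|=b$ is at most
$(\ell4^m)^b4^r\le8^{m(b+1)}$. The total probability of failure is at most
\[
    2\sum_{b\ge0}\Bigl(\frac8{\mathrm e^4}\Bigr)^{m(b+1)}<1.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{HW08}
P.~Hayden and A.~Winter, ``Counterexamples to the maximal $p$-norm
multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.},
vol.~284, pp.~263--280, 2008.

\bibitem{Hastings09}
M.~B. Hastings, ``Superadditivity of communication capacity using
entangled inputs,'' \emph{Nature Phys.}, vol.~5, pp.~255--257, 2009.

\bibitem{CHLMW08}
T.~Cubitt, A.~W. Harrow, D.~Leung, A.~Montanaro, and A.~Winter,
``Counterexamples to additivity of minimum output $p$-R\'enyi entropy for
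$p$ close to $0$,'' \emph{Commun. Math. Phys.}, vol.~284, pp.~281--290,
2008.

\bibitem{LLNW26}
D.~Leung, B.~Lovitz, I.~Nechita, and P.~Wu, ``Counterexamples to
additivity of minimum output $p$-R\'enyi entropy of quantum channels for
all $p\ge0$,'' arXiv:2607.15210, 2026.

\bibitem{Holevo98}
A.~S. Holevo, ``The capacity of the quantum channel with general signal
states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~269--273, 1998.

\bibitem{SW97}
B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via
noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, pp.~131--138, 1997.

\bibitem{ZZCW26}
G.~Zhen, C.~Zhu, R.~Chen, and X.~Wang, ``Almost one bit violation of
minimum-output R\'enyi entropy additivity simultaneously at all orders,''
arXiv:2609.18747, 2026.

\bibitem{Wang26}
J.~Wang, ``Unbounded Holevo additivity gaps in finite dimensions,''
arXiv:2609.18222, 2026.

\bibitem{SG26}
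L.~Shou and A.~V. Gorshkov, ``A constructive violation of additivity of
minimum output von Neumann entropy,'' arXiv:2609.23946, 2026.

\bibitem{ZCW26}
G.~Zhen, R.~Chen, and X.~Wang, ``Closed-form arbitrary-gap R\'enyi
nonadditivity above any positive order via direct products of free groups
and high-girth graphs,'' arXiv:2610.06533, 2026.

\bibitem{Wu26}
P.~Wu, ``Constructive examples of superadditivity of classical
communication via quantum error correcting codes,'' arXiv:2612.06131, 2026.

\bibitem{LowDim26}
``Low dimensional constructions to superadditivity of classical
communication over quantum channels,'' arXiv:2612.22733, 2026.

\bibitem{CY22}
B.~Collins and S.-G. Youn, ``Additivity violation of the regularized
minimum output entropy,'' \emph{Doc. Math.}, vol.~27, 2022.

\bibitem{CCH11}
T.~S. Cubitt, J.~Chen, and A.~W. Harrow, ``Superactivation of the
asymptotic zero-error classical capacity of a quantum channel,''
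\emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~8114--8126, 2011.

\bibitem{Duan09}
R.~Duan, ``Super-activation of zero-error capacity of noisy quantum
channels,'' arXiv:0906.2527, 2009.

\bibitem{CS12}
T.~S. Cubitt and G.~Smith, ``An extreme form of superactivation for
quantum zero-error capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~58,
pp.~1953--1961, 2012.

\bibitem{Indep26}
``The cost of independence in quantum state preparation and channel
simulation,'' arXiv:2612.29274, 2026.

\bibitem{SY08}
G.~Smith and J.~Yard, ``Quantum communication with zero-capacity
channels,'' \emph{Science}, vol.~321, pp.~1812--1815, 2008.

\bibitem{LWZG09}
K.~Li, A.~Winter, X.~Zou, and G.~Guo, ``Private capacity of quantum
channels is not additive,'' \emph{Phys. Rev. Lett.}, vol.~103, 120501,
2009.

\bibitem{SS09}
G.~Smith and J.~A. Smolin, ``Extensive nonadditivity of privacy,''
\emph{Phys. Rev. Lett.}, vol.~103, 120503, 2009.

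\bibitem{BDSS06}
C.~H. Bennett, I.~Devetak, P.~W. Shor, and J.~A. Smolin, ``Inequalities
and separations among assisted capacities of quantum channels,''
\emph{Phys. Rev. Lett.}, vol.~96, 150502, 2006.

\bibitem{HLSW04}
P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter, ``Randomizing quantum
states: Constructions and applications,'' \emph{Commun. Math. Phys.},
vol.~250, pp.~371--391, 2004.

\bibitem{AS04}
A.~Ambainis and A.~Smith, ``Small pseudo-random families of matrices:
Derandomizing approximate quantum encryption,'' in \emph{Proc. RANDOM},
LNCS 3122, 2004, pp.~249--260.

\bibitem{Montanaro13}
A.~Montanaro, ``Weak multiplicativity for random quantum channels,''
\emph{Commun. Math. Phys.}, vol.~319, pp.~535--555, 2013.

\bibitem{FN15}
M.~Fukuda and I.~Nechita, ``Additivity rates and PPT property for random
quantum channels,'' \emph{Ann. Math. Blaise Pascal}, vol.~22, pp.~1--72,
2015.

\bibitem{NW94}
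N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{J. Comput.
Syst. Sci.}, vol.~49, pp.~149--167, 1994.

\bibitem{Trevisan01}
L.~Trevisan, ``Extractors and pseudorandom generators,'' \emph{J. ACM},
vol.~48, pp.~860--879, 2001.

\bibitem{KT08}
R.~T. K\"onig and B.~M. Terhal, ``The bounded-storage model in the
presence of a quantum adversary,'' \emph{IEEE Trans. Inf. Theory},
vol.~54, pp.~749--762, 2008.

\bibitem{DPVR12}
A.~De, C.~Portmann, T.~Vidick, and R.~Renner, ``Trevisan's extractor in
the presence of quantum side information,'' \emph{SIAM J. Comput.},
vol.~41, pp.~915--940, 2012.

\bibitem{Vidal00}
G.~Vidal, ``Entanglement monotones,'' \emph{J. Mod. Opt.}, vol.~47,
pp.~355--376, 2000.

\bibitem{Winter16}
A.~Winter, ``Tight uniform continuity bounds for quantum entropies:
Conditional entropy, relative entropy distance and energy constraints,''
\emph{Commun. Math. Phys.}, vol.~347, pp.~291--313, 2016.

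\bibitem{HHT01}
P.~M. Hayden, M.~Horodecki, and B.~M. Terhal, ``The asymptotic
entanglement cost of preparing a quantum state,'' \emph{J. Phys. A},
vol.~34, pp.~6891--6898, 2001.

\bibitem{MSW04}
K.~Matsumoto, T.~Shimono, and A.~Winter, ``Remarks on additivity of the
Holevo channel capacity and of the entanglement of formation,''
\emph{Commun. Math. Phys.}, vol.~246, pp.~427--442, 2004.

\bibitem{Hoeffding63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}
\end{document}
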